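# How Stable Can a Canonicalization Be? The Exact Hölder Exponent for Reductive Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonicalization makes a pre-trained model invariant by moving each input to a standard position. For non-compact groups, Shumaylov et al. proposed minimizing an energy over the closure of the orbit and averaging over the minimizers. We ask how sensitive to noise such a *weighted closed canonicalization* has to be, and answer this for every algebraic representation of a real reductive group. Let $\theta$ be the least ratio of the vanishing order of an invariant polynomial at a point of the null cone to its degree. The canonicalization with energy $|x|^2$ is $\theta$-Hölder on bounded sets in every Wasserstein distance. Unless all invariants are constant, no weighted closed canonicalization has a better exponent. The upper bound extends Henrici's eigenvalue perturbation theorem, up to the constant, to all reductive actions. We compute $\theta$ from the weights when the input has enough channels. It equals $1/2$ for Lorentz point clouds and $1/d$ for point clouds under $\mathrm{SL}(d)$, and it is exponentially small in the number of variables for cubic forms.

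## 1 Introduction

Many symmetries in scientific machine learning, such as Lorentz boosts, changes of basis and the point symmetries of differential equations, form non-compact groups. These groups carry no invariant probability measure, so a model cannot be symmetrized by averaging. Canonicalization remains available, but it may apply very large group elements, which act on the noise as well as on the signal. This paper measures the resulting loss of stability.

### 1.1 Continuity in Canonicalization

Energy-based canonicalization goes back to Kaba et al. (2023). Dym et al. (2024) showed that a single canonical representative often cannot be chosen continuously, and introduced weighted frames as a remedy. For compact groups, weights restore full stability, since Haar averaging preserves Lipschitz constants (see Sverdlov et al., 2026).

For non-compact groups an energy need not attain its minimum on an orbit. Shumaylov et al. (2024) illustrate this with the energy $|x|^2$, and therefore allow probability measures on orbit closures. They discuss continuity of the resulting maps, but not rates. This suggests a question: *what is the best Hölder exponent that such a canonicalization can have, and does an energy attain it?*

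### 1.2 Norm Minimization in Invariant Theory

Minimizers of the norm on orbit closures were described by Kempf and Ness (1979) and, over the reals, by Richardson and Slodowy (1990). Their continuous dependence on the input is classical (Neeman, 1985; Richardson and Slodowy, 1990), and the Łojasiewicz inequality then supplies some unspecified Hölder exponent. Acuaviva et al. (2023) use these minimizers as canonical forms for tensor networks.

The closest quantitative results we know are of two kinds. The first concerns the optimal *value* for particular actions. Bennett et al. (2020) prove local Hölder continuity of the Brascamp–Lieb constant, and Bez et al. (2025) do so for operator and quiver capacities, without determining the best exponent. The second concerns the *minimizer* for conjugation of one complex $d\times d$ matrix, where it records the spectrum. There the sharp exponent $1/d$ is classical, and Henrici (1962) refined the bound using the departure from normality. Those proofs use determinants and resolvents, which are not available for a general action.

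### 1.3 Overview of Contributions

We prove a Henrici-type bound for the minimizer, with the exact exponent, for every real reductive action (Theorem 3.1). We show that no other energy, and no other choice of weights, improves that exponent (Theorem 3.2). We then give a combinatorial method for computing it (Theorem 3.4), classify the actions with a Lipschitz canonicalization (Proposition 4.1), and work out examples in Section 5. Proofs are in the appendices.

## 2 Preliminaries

**Reductive groups.** Let $V$ be a finite-dimensional Euclidean space. We call $G\subseteq \mathrm{GL}(V)$ *reductive* if it is closed under transposition and is a union of connected components of a real algebraic group. The image of any algebraic representation of a real reductive algebraic group has this form for a suitable inner product (Mostow, 1955). The class is closed under passing to identity components and restricting to invariant subspaces. Complex groups are included as real groups.

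Let $K=G\cap \mathrm O(V)$, and split the Lie algebra as $\mathfrak g=\mathfrak k\oplus\mathfrak p$ into skew and symmetric matrices, with the Frobenius inner product. Then $G=K\exp\mathfrak p$. Every element of $\mathfrak p$ is $K$-conjugate into a fixed maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$. The space $V$ has an orthonormal basis of common eigenvectors of $\mathfrak a$, and their eigenvalues $\omega_i\in\mathfrak a^*$ are the *weights*.

**Minimal vectors.** Define $\mu(x)\in\mathfrak p$ by $\langle\mu(x),\xi\rangle=\langle\xi x,x\rangle$. The elements of $M=\mu^{-1}(0)$ are called *minimal*. For $E(x)=|x|^2$, put
$$\mathcal M_E(x)=\operatorname*{arg\,min}_{y\in\overline{Gx}}E(y),\qquad m(x)=\inf_{g\in G}|gx|,\qquad \Delta(x)=\operatorname{dist}(x,M).$$
A vector is *null* if $m(x)=0$. We use three known facts. For the first two see Richardson and Slodowy (1990), or Böhm and Lafuente (2017, Theorem 1.1 and Lemma 5.1).

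- **(F1)** $\mathcal M_E(x)=\overline{Gx}\cap M$, and this set is a single $K$-orbit. In particular $\mathcal M_E$ and $m$ are constant on orbit closures.
- **(F2)** The null vectors form a closed cone, and $x$ is null exactly when $e^{t\xi}x\to0$ as $t\to\infty$ for some $\xi\in\mathfrak p$.
- **(F3)** If $G$ is connected, then $m(x)=\sup|f(x)|^{1/k}$. The supremum runs over complex homogeneous invariants $f$ of all degrees $k\ge1$ satisfying $|f(u)|\le|u|^k$ on $V\otimes\mathbb C$, and $\sup\varnothing=0$.

Fact (F3) follows from Franks and Walter (2022, Theorem 1.1). For a connected complex reductive group they prove $\inf_g|gx|=\limsup_k|\Pi_kx^{\otimes k}|^{1/k}$, where $\Pi_k$ projects onto invariant tensors. Take $f(u)$ to be the pairing of $u^{\otimes k}$ with the unit vector along $\Pi_kx^{\otimes k}$. A real minimal vector is also minimal for the complexified group, so the real and complex infima agree on $V$.

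**Canonicalizations.** Following Shumaylov et al. (2024), a *weighted closed canonicalization* is a $G$-invariant map $x\mapsto\kappa_x$ into probability measures on $V$ with $\operatorname{supp}\kappa_x\subseteq\overline{Gx}$. It turns a model $\phi$ into $\kappa(\phi)(x)=\int\phi\,d\kappa_x$. The energy canonicalization $\kappa_E(x)$ is the normalized Hausdorff measure on $\mathcal M_E(x)$. By (F1), this is the $K$-invariant probability measure on that orbit. Set
$$D(x,y)=\operatorname{dist}\big(\mathcal M_E(x),\mathcal M_E(y)\big).$$
Rotating a closest pair of points by a common Haar-random element of $K$ gives an optimal coupling. Hence $W_q(\kappa_E(x),\kappa_E(y))=D(x,y)$ for every $q\in[1,\infty]$.

## 3 Stability of Weighted Closed Canonicalizations

### 3.1 The Null Cone Exponent

Write $\operatorname{ord}_xf$ for the order of vanishing of a polynomial $f$ at $x$.

**Definition 3.1.** The *null cone exponent* is
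$$\theta=\theta(G,V)=\min\Big\{\frac{\operatorname{ord}_xf}{\deg f}\;:\;x\text{ null},\ f\text{ a non-constant homogeneous invariant}\Big\}.$$
If all invariants are constant, we set $\theta=1$.

Orders and degrees add under multiplication, and the order of a sum is at least the least order of its terms. So it suffices to let $f$ range over a finite generating set. Thus the minimum exists and is a rational number in $(0,1]$.

**Example.** Let $s>0$ act on $\mathbb R^2$ by $(a,b)\mapsto(sa,b/s)$. The invariant $ab$ has order one at $(1,0)$, so $\theta=1/2$. Accordingly, $(1,t)$ is canonicalized to $(\sqrt t,\sqrt t)$ for $t\ge0$.

### 3.2 The Optimal Exponent

**Theorem 3.1** (Appendix A). *Let $G\subseteq\mathrm{GL}(V)$ be reductive. There is a constant $C$ such that, for all $x,y\in V$,*
$$D(x,y)\le C\,|x-y|^{\theta}\big(|x-y|+\Delta(x)\big)^{1-\theta}.$$
*In particular, since $\Delta(x)\le|x|$, the map $\kappa_E$ is $\theta$-Hölder on bounded sets in every Wasserstein distance.*

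**Theorem 3.2** (Appendix B). *Suppose $G$ has a non-constant invariant, and let $\phi(u)=\min(|u|,1)$. There are $x,v\in V$ and $c>0$ with the following property. For every weighted closed canonicalization $\kappa$, either $\kappa(\phi)$ is discontinuous at $0$, or*
$$\kappa(\phi)(x+tv)-\kappa(\phi)(x)\ge c\,t^\theta\qquad(0<t\le c).$$
*Hence no weighted closed canonicalization is locally Hölder in $W_1$ with an exponent greater than $\theta$.*

Theorem 3.1 is the harder statement. The definition of $\theta$ sees only inputs that are canonicalized to zero. The theorem says that no other degeneration is worse, uniformly as different degenerations approach one another.

The proof repeatedly moves $x$ and $y$ within their orbits, halving $\Delta(x)$ without increasing the desired upper bound. At a null vector, an obstruction to this step would violate the maximum principle. Elsewhere we rescale, and find in the limit the action of a subgroup on a subspace. The key point is that the exponent of this limiting action is never smaller than $\theta$.

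The theorem also has a purely algebraic consequence.

**Corollary 3.3** (Appendix B). *For every invariant polynomial $f$, every $x\in V$ and every $y\in\overline{Gx}$, we have $\operatorname{ord}_xf\ge\theta\operatorname{ord}_yf$.*

### 3.3 Computing the Exponent

A *weight simplex* is a set of affinely independent weights $\omega_0,\dots,\omega_l$ with
$$\textstyle\sum_i a_i\omega_i=0,\qquad a_i>0,\qquad \sum_i a_i=1.$$
It is *free* if there are orthonormal weight vectors $e_i$, of weight $\omega_i$, with $e_i\perp\mathfrak ge_j$ for $i\ne j$. This holds, for instance, if no difference $\omega_i-\omega_j$ is a root of $\mathfrak a$ in $\mathfrak g$. Let $\tau$ be the least coordinate $a_i$ of any weight simplex, with $\tau=1$ if there is none.

**Theorem 3.4** (Appendix B). *We have $\theta\ge\tau$, and $\theta\le a_i$ for every coordinate of a free weight simplex. If $V=W^{\oplus n}$ with $n>\dim\mathfrak a$, then $\theta=\tau$.*

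## 4 Practical Considerations

**Choice of energy.** For a Lipschitz model $\phi$, the outputs of $\kappa_E(\phi)$ at $x$ and $y$ differ by at most $\operatorname{Lip}(\phi)\,D(x,y)$. A learned energy may place inputs closer to the training distribution, but by Theorem 3.2 it cannot improve the exponent. In the worst case, each further correct digit of the output requires $1/\theta$ further correct digits of the input. The loss disappears when $\Delta(x)$ is of the order of the noise.

**Lipschitz canonicalization.** Unless the non-compact part of the group does nothing except erase a subspace, at least half of the digits are lost.

**Proposition 4.1** (Appendix B). *Either $\theta=1$ or $\theta\le1/2$. The first case occurs exactly when there is an invariant orthogonal splitting $V=W\oplus V_0$ such that $\mathfrak pW=0$ and every vector of $V_0$ is null.*

## 5 Examples

| Group | Input | $\theta$ |
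|---|---|---|
| $\mathrm O(p,q)$, with $p,q\ge1$ | $n\ge1$ points of $\mathbb R^{p+q}$ | $1/2$ |
| $\mathrm{SL}(d,\mathbb R)$ | $n\ge d$ points of $\mathbb R^d$ | $1/d$ |
| $\mathrm{GL}(d)$, by conjugation | $n\ge1$ real or complex matrices | $1/d$ |
| $\mathrm{SL}(2,\mathbb R)$ | a binary form of degree $k\ge3$ | $\frac1{k+1}$ for odd $k$, $\frac2{k+2}$ for even $k$ |
| $\mathrm{SL}(d,\mathbb R)$, with $3\mid d$ | a cubic form in $d$ variables | between $3^{1-d}/d$ and $2^{1-d/3}/d$ |

### 5.1 Point Clouds and Matrices

For $\mathrm O(p,q)$ the non-zero weights are $\pm\varepsilon_i$, so $\tau=1/2$. The quadratic form of the first point has order one when that point is non-zero and light-like and the other points are zero. This gives equality.

For $\mathrm{SL}(d,\mathbb R)$ there is one weight simplex, with all coordinates $1/d$, and $\dim\mathfrak a=d-1$.

Under conjugation, the weight simplices are directed cycles of length at most $d$, so $\tau=1/d$. The invariant $\operatorname{Re}\operatorname{tr}X_1^d$ has order one at $(J,0,\dots,0)$, where $J$ is a nilpotent Jordan block. For one complex matrix, $M$ is the set of normal matrices, and Theorem 3.1 has the form of Henrici's bound. For tuples, it gives the sharp exponent for the minimal canonical form of a uniform matrix product state.

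### 5.2 Homogeneous Forms

Binary forms have weights $k,k-2,\dots,-k$. The extremal simplex is $\{-k,1\}$ for odd $k$ and $\{-k,2\}$ for even $k$. It is free because the roots are $\pm2$.

For cubic forms, a weight simplex consists of linearly independent exponent vectors $\beta_i$ with $\sum a_i\beta_i=(3/d)(1,\dots,1)$. Since $|\beta_i|\le3$, Cramer's rule and Hadamard's inequality give $a_i\ge3^{1-d}/d$.

For the upper bound, let $d=3k$, use variables $x_i,y_i,z_i$ for $1\le i\le k$, and take the $d$ monomials
$$x_1^3,\qquad y_k^3,\qquad z_i^3\ \ (i\le k),\qquad y_ix_{i+1}^2\ \ (i<k),\qquad x_iy_iz_i\ \ (i<k).$$
With $s_i=3\cdot2^{i-k}/d$, the unique coefficients solving the linear system are, in the same order,
$$s_1/3,\qquad s_k/3,\qquad s_i/3,\qquad s_i,\qquad s_k-s_i.$$
All are positive. No two of the monomials share a quadratic factor, so no two weights differ by a root. The simplex is therefore free, and $\theta\le s_1/3=2^{1-k}/d$.

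Doubling constructions of this kind were used by Derksen and Makam (2020) for degree bounds, and by Franks and Reichenbach (2021) for weight margins.

### 5.3 Burgers' Equation

The point symmetry group $\mathrm{SL}(2,\mathbb R)\ltimes\mathbb R^2$, as recalled by Shumaylov et al. (2024), acts by
$$\tilde t=\frac{\alpha t+\beta}{\gamma t+\delta},\qquad\tilde x=\frac{x+\lambda_1t+\lambda_0}{\gamma t+\delta},\qquad\tilde u=(\gamma t+\delta)u-\gamma x+\lambda_1\delta-\lambda_0\gamma,$$
where $\alpha\delta-\beta\gamma=1$. A sample $(t,x,u)$ determines a characteristic line, with slope $u$ and intercept $w=x-tu$. Substitution gives
$$\tilde u=\delta(u+\lambda_1)-\gamma(w+\lambda_0),\qquad \tilde w=-\beta(u+\lambda_1)+\alpha(w+\lambda_0).$$
So $n$ such lines form a planar point cloud under area-preserving affine maps. Minimizing $\sum(u_i^2+w_i^2)$ centers the cloud and then canonicalizes for $\mathrm{SL}(2,\mathbb R)$ on $(\mathbb R^2)^{n-1}$. For $n\ge3$ this is $1/2$-Hölder on bounded sets. The proof of Theorem 3.2, with $\phi$ composed with centering, shows that no weighted closed canonicalization of these data does better.

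## 6 Conclusion

For reductive linear actions, the best Hölder exponent of a canonicalization is a rational number read off from the invariants on the null cone, and the squared norm attains it.

**Future work.** It would be useful to know the best exponent under random rather than worst-case noise. Equivariant outputs raise a further question, since the canonicalizing group element must then be undone.

**Limitations.** The constant in Theorem 3.1 comes from compactness and is not explicit. We do not treat general non-reductive or nonlinear actions. In particular, Section 5.3 concerns the characteristic lines and not the full action on solutions.

## References

- A. Acuaviva, V. Makam, H. Nieuwboer, D. Pérez-García, F. Sittner, M. Walter, F. Witteveen. The minimal canonical form of a tensor network. *FOCS*, 2023.
- J. Bennett, N. Bez, S. Buschenhenke, M. Cowling, T. Flock. On the nonlinear Brascamp–Lieb inequality. *Duke Math. J.*, 2020.
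- N. Bez, A. Gauvan, H. Tsuji. Operator capacity, the Brascamp–Lieb inequality and geometric programming. arXiv:2508.02118, 2025.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- C. Böhm, R. Lafuente. Real geometric invariant theory. arXiv:1701.00643, 2017.
- P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, A. Wigderson. Towards a theory of non-commutative optimization. *FOCS*, 2019.
- H. Derksen, V. Makam. An exponential lower bound for the degrees of invariants of cubic forms and tensor actions. *Adv. Math.*, 2020.
- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- C. Franks, P. Reichenbach. Barriers for recent methods in geodesic optimization. *CCC*, 2021.
- C. Franks, M. Walter. Minimal length in an orbit closure as a semiclassical limit. *Transform. Groups*, 2022. arXiv:2004.14872.
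- P. Henrici. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. *Numer. Math.*, 1962.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- S.-O. Kaba, A. Mondal, Y. Zhang, Y. Bengio, S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.
- G. Kempf, L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.
- D. Luna. Slices étales. *Mém. Soc. Math. France*, 1973.
- G. Mostow. Self-adjoint groups. *Ann. of Math.*, 1955.
- A. Neeman. The topology of quotient varieties. *Ann. of Math.*, 1985.
- R. Richardson, P. Slodowy. Minimum vectors for real reductive algebraic groups. *J. London Math. Soc.*, 1990.
- Z. Shumaylov, P. Zaika, J. Rowbottom, F. Sherry, M. Weber, C.-B. Schönlieb. Lie algebra canonicalization: Equivariant neural operators under arbitrary Lie groups. arXiv:2410.02698, 2024.
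- Y. Sverdlov, B. Friedman, S. Hordan, N. Dym. When and how to canonize: A generalization perspective. arXiv:2605.11008, 2026.

## Appendix A: Proof of the Stability Theorem

Until the last step, $G$ is connected. Constants $C$ may change from line to line. Fix $0<\alpha<\theta$ and put
$$\Phi(a,b)=a^{1-\alpha}(a+b)^\alpha\ \ge\ \max(a,\,a^{1-\alpha}b^\alpha).$$
For $\lambda=|\cdot|$ or $\lambda=\Delta$, put
$$\Psi_\lambda(x,y)=|x-y|^\alpha\big(|x-y|+\lambda(x)\big)^{1-\alpha}\ \ge\ |x-y|.$$
Call a pair $(x,y)$ *$\lambda$-improvable* if there are $x'\in Gx$ and $y'\in Gy$ with $\lambda(x')\le\lambda(x)/2$ and $\Psi_\lambda(x',y')\le\Psi_\lambda(x,y)$. This property is unchanged by scaling the pair or rotating it by $K$.

### A.1 Estimates Near Minimal Vectors

We use Hoffman's bound (1952): the distance from a point to the solution set of a fixed feasible linear system is at most a constant times the violation of the constraints. For complex groups, the estimate by $|\mu|$ below appears in Bürgisser et al. (2019).

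**Lemma A.1.** *For all $y\in V$,*
$$\operatorname{dist}(y,\mathcal M_E(y))^2\le|y|^2-m(y)^2\le C\min\big(\Delta(y)^2,|\mu(y)|\big).$$

*Proof.* Choose $\xi_j\in\mathfrak p$ with $e^{\xi_j}y\to z\in\mathcal M_E(y)$. Then $\langle y,z\rangle=\lim|e^{\xi_j/2}y|^2\ge|z|^2$, which gives the first inequality.

For the second, we bound $|y|^2-|e^\xi y|^2$ uniformly in $\xi\in\mathfrak p$. After a rotation by $K$ we may assume $\xi\in\mathfrak a$. Work in a weight basis and let
$$\textstyle\Lambda=\{s\ge0:\sum s_i\omega_i=0\},\qquad M_{\mathfrak a}=\{p:(p_i^2)_i\in\Lambda\}\supseteq M.$$
Let $p\in M_{\mathfrak a}$ be nearest to $y$, and put $\delta=|y-p|\le\Delta(y)$. Hoffman's bound at the point $(y_i^2)_i$, together with $(\sqrt a-\sqrt b)^2\le|a-b|$, also gives $\delta^2\le C|\mu(y)|$.

Let $I=\{i:|y_i|\le\delta\}$. Since $p_i^2\le4\delta^2$ on $I$, Hoffman's bound gives $s\in\Lambda$ that vanishes on $I$ and satisfies $\sum|s_i-p_i^2|\le C\delta^2$. The constant is uniform because there are finitely many sets $I$. Thus $|\sqrt{s_i}-|y_i||\le C\delta$ for all $i$, and $\sqrt{s_i}\le C|y_i|$ for $i\notin I$.

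For $i\notin I$, the inequalities $e^t\ge1+t$ and $\log t\le t-1$ give
$$y_i^2e^{2\omega_i(\xi)}\ge2s_i\omega_i(\xi)+2s_i-s_i^2/y_i^2.$$
Summing and using $s\in\Lambda$, we obtain
$$|y|^2-|e^\xi y|^2\le\sum_{i\in I}y_i^2+\sum_{i\notin I}\frac{(y_i^2-s_i)^2}{y_i^2}\le C\delta^2.\qquad\square$$

Since $\Delta$ is $1$-Lipschitz, the lemma gives
$$D(x,y)\le C\big(|x-y|+\Delta(x)\big).\tag{1}$$
Now $|m(x)-m(y)|\le D(x,y)=D(gx,gy)$, and $\Delta(gx)$ can be made arbitrarily small. So $m$ is continuous.

For $z\in M$ and $\xi\in\mathfrak g$ we have $|\xi z|^2-|\xi^Tz|^2=\langle[\xi^T,\xi]z,z\rangle=0$. Hence the identity component $H$ of the stabilizer of $z$ is reductive, and it preserves $N_z=(\mathfrak gz)^\perp$. Let $\sigma(z)$ be the least value of $|\xi z|$ over unit vectors $\xi\in\mathfrak g$ orthogonal to $\mathfrak h$, with $\sigma(z)=\infty$ if $H=G$.

**Lemma A.2.** *If $z\in M$, and $w\in N_z$ is $H$-minimal with $|w|\le\sigma(z)$, then $\Delta(z+w)^2\le C|w|^3/\sigma(z)$. The constant does not depend on $z$.*

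*Proof.* If $H=G$, then $z+w\in M$. Otherwise, the functional $\xi\mapsto\langle\xi w,w\rangle$ on $\mathfrak p$ vanishes on $\mathfrak h\cap\mathfrak p$. So there is $u=\xi_0z$, with $\xi_0\in\mathfrak p$ orthogonal to $\mathfrak h$, such that
$$2\langle\xi z,u\rangle=-\langle\xi w,w\rangle\qquad(\xi\in\mathfrak p).$$
Taking $\xi=\xi_0$ gives $|u|\le|w|^2/(2\sigma(z))$. For $\xi\in\mathfrak p$ we have
$$\langle\mu(z+w+u),\xi\rangle=2\langle\xi w,u\rangle+\langle\xi u,u\rangle.$$
Lemma A.1 now gives $\Delta(z+w+u)^2\le C|w|^3/\sigma(z)$, and $|u|^2$ obeys the same bound. $\square$

### A.2 Descent Near the Null Cone

**Lemma A.3.** *If $X$ is null and $X\pm Y$ are both minimal, then $|Y|^2\ge\theta(|X|^2+|Y|^2)$.*

*Proof.* Normalize so that $|X|^2+|Y|^2=1$. Let $f$ be as in (F3). The polynomial $\zeta\mapsto f(X+\zeta Y)$ vanishes to order at least $\theta k$ at $0$. Therefore $|\zeta|^{-2\theta}|f(X+\zeta Y)|^{2/k}$ extends to a continuous subharmonic function on $\mathbb C$. On the unit circle it is at most $|X+\zeta Y|^2=1+2\langle X,Y\rangle\operatorname{Re}\zeta$, and the last expression is harmonic. The maximum principle and (F3) give
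$$m(X+rY)^2+m(X-rY)^2\le2r^{2\theta}\qquad(0<r<1).$$
Also $\Delta(X\pm rY)\le1-r$. By Lemma A.1, the left side is therefore at least $2-2(1-r^2)|Y|^2-C(1-r)^2$. Hence
$$1-r^{2\theta}\le(1-r^2)|Y|^2+C(1-r)^2.$$
Divide by $1-r$ and let $r\to1$. $\square$

**Lemma A.4.** *If $x$ is null and $v\in V$, then*
$$\inf_{g\in G,\ \xi\in\mathfrak g}\Phi\big(|gx|,|g(v+\xi x)|\big)=0.$$

*Proof.* The maps $(x,v)\mapsto(gx,g(v+\xi x))$ form a group. If the claim fails, the function $|x|^{2-2\alpha}(|x|^2+|v|^2)^\alpha$ has a positive infimum on the orbit of $(x,v)$. Take a minimizing sequence $(x_j,v_j)$. Along a subsequence, the directions of $x_j$ and $v_j$ converge to unit vectors $\hat x$ and $\hat v$, with any direction assigned when $v_j=0$. We may also assume that $|v_j|^2/(|x_j|^2+|v_j|^2)\to\rho\in[0,1]$. By (F2), $\hat x$ is null.

Act on $(x_j,v_j)$ by the element $(g,\xi|v_j|/|x_j|)$, divide the new value by the old one, and pass to the limit. This gives
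$$|g\hat x|^{2-2\alpha}\Big((1-\rho)|g\hat x|^2+\rho|g(\hat v+\xi\hat x)|^2\Big)^\alpha\ge1$$
for all $g$ and $\xi$, with equality at $(1,0)$. Differentiating there yields
$$\rho\hat v\perp\mathfrak g\hat x,\qquad(1-\alpha\rho)\mu(\hat x)+\alpha\rho\,\mu(\hat v)=0.$$
So both vectors $\sqrt{1-\alpha\rho}\,\hat x\pm\sqrt{\alpha\rho}\,\hat v$ are minimal. Lemma A.3 gives $\alpha\rho\ge\theta$, a contradiction. $\square$

**Proposition A.5.** *For all $x,y\in V$, we have $m(y)\le C\big(m(x)+\Psi_{|\cdot|}(x,y)\big)$.*

*Proof.* We claim that, for some $\varepsilon>0$, every pair satisfying
$$0<|x-y|\le\varepsilon|x|,\qquad m(x)\le\varepsilon|x|\tag{2}$$
is $|\cdot|$-improvable. Otherwise there are unimprovable pairs with $|x_j|=1$, $m(x_j)\to0$ and $0<t_j=|y_j-x_j|\to0$. We may assume that $x_j\to x$, which is null, and that $(y_j-x_j)/t_j\to v$.

By Lemma A.4, choose $g,\xi$ with $\Phi(|gx|,|g(v+\xi x)|)<1/2$. Put $x_j'=gx_j$ and $y_j'=ge^{t_j\xi}y_j$. Then $|x_j'|\to|gx|<1/2$, and
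$$\frac{\Psi_{|\cdot|}(x_j',y_j')}{\Psi_{|\cdot|}(x_j,y_j)}\to|gx|^{1-\alpha}|g(v+\xi x)|^\alpha<\tfrac12.$$
This contradiction proves the claim.

Now improve a given pair for as long as (2) holds. If this never stops, both points tend to $0$, so $m(y)=0$. If it stops at $(x',y')$ with $x'=y'$, then $m(y)=m(x)$. In the remaining case $\varepsilon|x'|\le m(x)+|x'-y'|$. The result then follows from $m(y)\le|x'|+|x'-y'|$ and $|x'-y'|\le\Psi_{|\cdot|}(x,y)$. $\square$

### A.3 Limit Slices

Call a sequence $(z_j)$ in $M$ *thick* if its terms have a common connected stabilizer $H$, if $\sigma(z_j)\to\infty$, and if the subspaces $\mathfrak gz_j$ converge to some $T$. Its *limit slice* is the $H$-invariant subspace $N=T^\perp$. A thick sequence has two properties.

- **(T1)** For each $u\in T$ there are $\xi_j\to0$ in $\mathfrak g$ with $\xi_jz_j\to u$.
- **(T2)** If $w\in N$ is $H$-minimal, then $\Delta(z_j+w)\to0$.

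For (T1), write the projection of $u$ onto $\mathfrak gz_j$ as $\xi_jz_j$ with $\xi_j\perp\mathfrak h$. For (T2), note that the projections of $w$ onto $N_{z_j}$ converge to $w$. Lemma A.1 for $H$ replaces them by $H$-minimal vectors $w_j\in N_{z_j}$ that still converge to $w$. Lemma A.2 applies to these.

**Proposition A.6.** *Every limit slice satisfies $\theta(H,N)\ge\theta(G,V)$.*

*Proof.* Let $x\in N$ be $H$-null and let $v\in N$. Writing $m_H$ for the minimal norm under $H$, we claim that $m_H(x+tv)=O(t^\alpha)$ as $t\downarrow0$.

Otherwise there are $t_j\downarrow0$ and $H$-minimal vectors $w_j\in\overline{H(x+t_jv)}$ whose norms $r_j$ satisfy $t_j^\alpha/r_j\to0$. The $r_j$ are bounded. We may assume that $w_j/r_j\to w$, which is an $H$-minimal unit vector of $N$.

Fix a term $z$ of the thick sequence and a number $s>0$. Apply Proposition A.5 to the bounded sequences $X_j=sr_jz+x$ and $Y_j=X_j+t_jv$. Since $H$ fixes $z$, (F1) gives $m(X_j)=sr_j|z|$ and $m(Y_j)=m(sr_jz+w_j)$. Dividing by $r_j$ and passing to the limit, we obtain
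$$m(sz+w)\le Cs|z|,$$
where $C$ is the constant of Proposition A.5 and so does not depend on $s$.

Thus $m$ is bounded on the ray $z+\mathbb R_{>0}w$. Every polynomial in (F3) is bounded on this ray, and is therefore constant on the whole line. Hence $m(z\pm w)=|z|$, and
$$\sum_\pm\big(|z\pm w|^2-m(z\pm w)^2\big)=2.$$
This holds for every term $z$ of the thick sequence. By (T2) and Lemma A.1, however, the left side tends to zero along that sequence. This proves the claim.

If $f$ is a homogeneous $H$-invariant of degree $k$ on $N$, then $|f(x+tv)|\le Cm_H(x+tv)^k=O(t^{\alpha k})$ for every $v\in N$. So $\operatorname{ord}_xf\ge\alpha k$. Since $\alpha<\theta$ was arbitrary, the proposition follows. $\square$

The next lemma extends Lemma A.4 to all points. Its proof includes the small part of the slice theorem of Luna (1973) that we need.

**Lemma A.7.** *For all $x,v\in V$,*
$$\inf_{g\in G,\ \xi\in\mathfrak g,\ p\in M}\Phi\big(|gx-p|,|g(v+\xi x)|\big)=0.$$

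*Proof.* Fix $p\in\mathcal M_E(x)$, with connected stabilizer $H$. The sequence $(jp)_j$ is thick, with limit slice $N=N_p$. So $\theta(H,N)>\alpha$.

The map $(\xi,n)\mapsto e^\xi(p+n)$ from $\mathfrak g\times N$ to $V$ is a submersion at the origin, and $p\in\overline{Gx}$. Moving $(x,v)$ by $G$, we may therefore assume that $x=p+n$, with $n\in N$ as small as we wish. In particular, we may assume $\mathfrak gx+N=V$.

We check that $n$ is $H$-null. Let $w\in\overline{Hn}$ be $H$-minimal. Then $|w|\le|n|$ and $\mathcal M_E(p+w)=Kp$. Lemmas A.1 and A.2 give $\operatorname{dist}(p+w,Kp)\le C_p|w|^{3/2}$. But $w$ is normal to the compact submanifold $Kp$ at $p$, so this distance equals $|w|$ when $n$ is small. For small enough $n$, this forces $w=0$.

Choose $\xi_0\in\mathfrak g$ with $v+\xi_0x\in N$, and apply Lemma A.4 for $(H,N)$ to the pair $(n,v+\xi_0x)$. This gives the result, because $hx-p=hn$ for $h\in H$ and $\eta x=\eta n$ for $\eta\in\mathfrak h$. $\square$

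**Lemma A.8.** *Let $(z_j)$ be any sequence in $M$. After passing to a subsequence and rotating each term by an element of $K$, it stays at bounded distance from a thick sequence.*

*Proof. Step 1.* We show by induction on $\dim G$ that, after such changes, there is a connected reductive subgroup $H\subseteq G$ with two properties:

- (a) the distance from $z_j$ to the fixed space $V^H$ is bounded;
- (b) $|\zeta_jz_j|\to\infty$ whenever $\zeta_j\to\zeta\in\mathfrak g\setminus\mathfrak h$.

Removing the component of $z_j$ in $V^G$ affects neither property, so assume $z_j\perp V^G$. If a subsequence is bounded, take $H=G$. This covers the case $\dim G=0$.

Otherwise we may assume that $|z_j|\to\infty$ and $z_j/|z_j|\to p\in M$. The connected stabilizer $G_1$ of $p$ has smaller dimension than $G$. Rotate each $z_j$ so that it minimizes the distance to $V^{G_1}$ within its $K$-orbit. Write $z_j=P_j+R_j$ with $P_j\in V^{G_1}$ and $R_j\perp V^{G_1}$. Then $|R_j|=o(|z_j|)$, and $R_j$ is $G_1$-minimal.

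Along a subsequence, the rotated directions $z_j/|z_j|$ converge to a point of $Kp\cap V^{G_1}$. Its stabilizer algebra contains $\mathfrak g_1$ and has the same dimension, so it equals $\mathfrak g_1$. Hence there is $c>0$ such that, for large $j$,
$$|\xi z_j|\ge c|\xi||z_j|\qquad(\xi\in\mathfrak g,\ \xi\perp\mathfrak g_1).$$

Drop the index $j$ for a moment. The choice of rotation gives $\langle\zeta P,R\rangle=0$ for $\zeta\in\mathfrak k$. Since $z\in M$, it follows that
$$\langle\zeta P,P\rangle+2\langle\zeta P,R\rangle+\langle\zeta R,R\rangle=0\qquad(\zeta\in\mathfrak g).$$
Take $\zeta=[\eta^T,\xi]$ with $\eta\in\mathfrak g_1$ and $\xi\in\mathfrak g$. As $\eta P=\eta^TP=0$, this becomes
$$2\langle\xi P,\eta R\rangle=\langle\eta^TR,\xi^TR\rangle-\langle\xi R,\eta R\rangle.$$
Minimality of $R$ gives $|\eta^TR|=|\eta R|$, so $|\langle\xi z,\eta R\rangle|\le2|\xi||R||\eta R|$. Therefore, for large $j$ and all $\xi\perp\mathfrak g_1$ and $\eta\in\mathfrak g_1$,
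$$|(\xi+\eta)z_j|^2\ge\tfrac12\big(c^2|\xi|^2|z_j|^2+|\eta R_j|^2\big).\tag{3}$$

Apply the induction hypothesis to $G_1$ and $(R_j)$, obtaining $H\subseteq G_1$. The rotations it requires lie in $K\cap G_1$, so they fix $P_j$ and preserve (3). Property (a) holds because $P_j\in V^H$. For (b), use the first term of (3) when $\zeta\notin\mathfrak g_1$, and the second when $\zeta\in\mathfrak g_1\setminus\mathfrak h$.

*Step 2.* Let $L$ be the connected centralizer of $\mathfrak h$ in $G$. It is reductive and preserves $V^H$. By (a), the projection of $z_j$ onto $V^H$ is at bounded distance from the $L$-minimal vector $z_j$. Lemma A.1 for $L$ thus gives $L$-minimal vectors $z_j'\in V^H$ with $z_j-z_j'$ bounded.

The functional $\zeta\mapsto\langle\zeta z_j',z_j'\rangle$ vanishes on $\mathfrak l$. It also vanishes on $[\mathfrak h,\mathfrak g]$, since $\mathfrak h=\mathfrak h^T$ annihilates $z_j'$. These two subspaces are orthogonal complements in $\mathfrak g$, so $z_j'\in M$.

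Property (b) passes to $(z_j')$. It shows that the stabilizer algebra of $z_j'$ is eventually exactly $\mathfrak h$, and that $\sigma(z_j')\to\infty$. Finally, pass to a subsequence along which $\mathfrak gz_j'$ converges. $\square$

### A.4 Proof of Theorem 3.1

*Step 1: uniform improvement.* We claim that, for some $\varepsilon>0$, every pair with $0<|x-y|\le\varepsilon\Delta(x)$ is $\Delta$-improvable.

Otherwise there are unimprovable pairs with $\Delta(x_j)=1$ and $0<t_j=|y_j-x_j|\to0$. Apply Lemma A.8 to points of $M$ nearest to the $x_j$. After rotating the pairs and passing to a subsequence, we have a thick sequence $(z_j)$, with data $H,T,N$, such that
$$x_j-z_j\to u_T+u_N,\qquad(y_j-x_j)/t_j\to v_T+v_N.$$
Here the subscripts denote components in $T$ and $N$.

By Proposition A.6, Lemma A.7 applies to $(H,N)$. It gives $h\in H$, $\eta\in\mathfrak h$ and an $H$-minimal $w\in N$ such that
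$$\Phi(a,b)<\tfrac12,\qquad\text{where }a=|hu_N-w|,\quad b=|h(v_N+\eta u_N)|.$$
By (T1), choose $\xi_j,\zeta_j\to0$ with $\xi_jz_j\to-u_T$ and $\zeta_jz_j\to-v_T$. Define
$$x_j'=he^{\xi_j}x_j,\qquad y_j'=he^{t_j(\eta+\zeta_j)}e^{\xi_j}y_j.$$
We have $e^{\xi_j}z_j-z_j=\int_0^1e^{s\xi_j}\xi_jz_j\,ds\to-u_T$. So both $e^{\xi_j}x_j-z_j$ and $e^{\xi_j}y_j-z_j$ tend to $u_N$. Since $\eta z_j=0$, it follows that $(\eta+\zeta_j)e^{\xi_j}y_j\to\eta u_N-v_T$. Using $hz_j=z_j$, we conclude that
$$x_j'-z_j\to hu_N,\qquad(y_j'-x_j')/t_j\to h(v_N+\eta u_N).$$
By (T2), $\limsup\Delta(x_j')\le a<1/2$, and hence
$$\limsup\frac{\Psi_\Delta(x_j',y_j')}{\Psi_\Delta(x_j,y_j)}\le a^{1-\alpha}b^\alpha<\tfrac12.$$
So the pairs are improvable for large $j$, a contradiction.

*Step 2: iteration.* Improve a given pair for as long as Step 1 applies. This does not change $D$. If the process never stops, the right side of (1) tends to zero, so $D(x,y)=0$. If it stops at $(x',y')$, then either $x'=y'$ or $\Delta(x')<|x'-y'|/\varepsilon$. In both cases $D(x,y)\le C|x'-y'|\le C\Psi_\Delta(x,y)$. Thus, for every $0<\alpha<\theta$,
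$$D(x,y)\le C_\alpha|x-y|^\alpha\big(|x-y|+\Delta(x)\big)^{1-\alpha}.$$

*Step 3: the endpoint.* The group $G$ is semialgebraic, so by the Tarski–Seidenberg theorem the function
$$\Omega(s)=\sup\{D(x,y):\Delta(x)\le1,\ |x-y|\le s\}$$
is semialgebraic. By Step 2 it is finite, and it is $O(s^\alpha)$ as $s\downarrow0$ for every $\alpha<\theta$. A semialgebraic function either vanishes near $0^+$ or is asymptotic to $cs^q$ with $c\ne0$ and $q\in\mathbb Q$ (see Bochnak et al., 1998). Hence $\Omega(s)\le Cs^\theta$ on $(0,1]$.

By scaling, this proves the theorem when $|x-y|\le\Delta(x)$. Inequality (1) covers the remaining case.

*Step 4: disconnected groups.* The identity component $G^0$ has the same minimal vectors and null cone as $G$, and $D_G\le D_{G^0}$. So it suffices to check that $\theta(G^0,V)=\theta(G,V)$. Every $G$-invariant is $G^0$-invariant, which gives one inequality.

Conversely, let $f$ be a homogeneous $G^0$-invariant of degree $k$. It is a root of
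$$\textstyle\prod_{g\in G/G^0}(S-f\circ g)=S^q+\sum_{i=1}^qc_iS^{q-i},$$
where $c_i$ is zero or a $G$-invariant of degree $ik$. Suppose $\operatorname{ord}_xf<\theta(G,V)k$ at a null vector $x$. Then $f^q$ would have strictly smaller order at $x$ than every other term of this equation, which is impossible. $\square$

## Appendix B: Remaining Proofs

*Proof of Theorem 3.2.* Choose a null vector $x$ and a homogeneous invariant $f$ of degree $k$ with $\operatorname{ord}_xf=\theta k$. Choose $v$ on which the leading Taylor term of $f$ at $x$ does not vanish. Since $|f|\le Cm^k$, we get $m(x+tv)\ge ct^\theta$ for small $t>0$. Every point of $\overline{G(x+tv)}$ has at least this norm, so $\kappa(\phi)(x+tv)\ge ct^\theta$.

On the other hand, $\kappa(\phi)$ is constant on $Gx$ and vanishes at $0\in\overline{Gx}$. If it is continuous at $0$, then $\kappa(\phi)(x)=0$. The last assertion of the theorem follows because $\phi$ is $1$-Lipschitz. $\square$

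*Proof of Corollary 3.3.* Assume $f\neq0$, and let $p\in\mathcal M_E(x)\subseteq\overline{Gy}$. The order of $f$ is constant on orbits and upper semicontinuous, so $k=\operatorname{ord}_pf\ge\operatorname{ord}_yf$. For $x'$ near $x$, choose $p'\in\mathcal M_E(x')$ with $|p'-p|=D(x,x')$. By Theorem 3.1,
$$|f(x')|=|f(p')|\le C|p'-p|^k\le C|x'-x|^{\theta k}.$$
Hence $\operatorname{ord}_xf\ge\theta k$. $\square$

*Proof of Theorem 3.4.* Let $x$ be null. By (F2), after a rotation, some $\xi\in\mathfrak a$ is negative on all weights in the support of $x$. In a weight basis, a homogeneous invariant of degree $k$ is a linear combination of monomials whose exponent vectors $\beta$ lie in the cone $\Lambda$ of Lemma A.1.

The extreme rays of $\Lambda$ are spanned by the coordinate vectors of weight simplices. None of these is supported inside $\operatorname{supp}x$, so each has at least a fraction $\tau$ of its mass outside. Hence $\sum_{i\notin\operatorname{supp}x}\beta_i\ge\tau k$. This sum is the order of the monomial at $x$, and so $\theta\ge\tau$.

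Now take a free weight simplex, and put $z=\sum\sqrt{a_i}\,e_i$. Each $\mu(e_i)$ is orthogonal to $[\mathfrak a,\mathfrak k]$, so it lies in $\mathfrak a$, where it represents $\omega_i$. By freeness, $\mu(z)=\sum a_i\mu(e_i)=0$.

Let $x=z-\sqrt{a_0}\,e_0$. The weights $\omega_1,\dots,\omega_l$ are linearly independent, so $x$ is null. For the same reason, given $t>0$ we can choose $\xi\in\mathfrak a$ with $\omega_i(\xi)=a_0\log t$ for $i\ge1$. Then $\omega_0(\xi)=-(1-a_0)\log t$, and
$$e^\xi\big(x+t\sqrt{a_0}\,e_0\big)=t^{a_0}z.$$
So $D(x,x+t\sqrt{a_0}\,e_0)=t^{a_0}$, and Theorem 3.1 forces $\theta\le a_0$. The labelling of the vertices was arbitrary.

Finally, a weight simplex has at most $\dim\mathfrak a+1$ vertices. If $V=W^{\oplus n}$ with $n>\dim\mathfrak a$, its weight vectors can be chosen in different summands. Every weight simplex is then free, and $\theta=\tau$. $\square$

*Proof of Proposition 4.1.* By Step 4 of Section A.4, we may assume that $G$ is connected. Suppose $\theta>1/2$. Let $x,x'$ be null, and let $f$ be a homogeneous invariant of degree $k\ge1$. In every monomial of the binary form $f(sx+tx')$, both $s$ and $t$ have exponent greater than $k/2$. So the form is zero.

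By (F3), the null cone is therefore a subspace $V_0$, and $W=V_0^\perp$ is invariant. An eigenvector in $W$ of some $\xi\in\mathfrak p$ with non-zero eigenvalue would be null. Hence $\mathfrak pW=0$, and we have the required splitting.

Conversely, suppose such a splitting exists. By (F2), $w\in\overline{G(w+n)}$ for all $w\in W$ and $n\in V_0$. So the null cone is exactly $V_0$, and every invariant satisfies $f(w+n)=f(w)$. A homogeneous invariant thus has order equal to its degree at every null vector, and $\theta=1$. $\square$
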